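\documentclass[reprint,amsmath,amssymb,aps]{revtex4-2}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\title{A Separation Between Selection and Learning\\ in the Non-Reciprocal Sherrington--Kirkpatrick Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Can selection on exploration temperatures achieve something that no learning rule can? We prove that it can, in the $N$-agent Sherrington--Kirkpatrick game with reciprocity $-1<\kappa<1$. Suppose the temperatures are independent of the couplings and are bounded below by a constant larger than $\max(\kappa,0)$. Then no payoff-based rule, even a centralized one with unlimited computation, finds within $cN$ rounds a sufficiently accurate equilibrium whose reward is bounded away from zero. Yet just below the temperature $1+\kappa$, ordinary long-memory $Q$-learning reaches such an equilibrium once a small fraction of the least-fit agents is replaced by random players. The number of rounds it needs does not grow with $N$. We also find the best collective reward attainable in $o(N)$ rounds. It is $(1+\kappa)P_*$, where $P_*$ is the Parisi constant, a fraction $\sqrt{(1+\kappa)/2}$ of the optimum. As $\kappa\to1$, equilibria with suitably selected temperatures approach this value.
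\end{abstract}

\maketitle

\section{Introduction}

Complex adaptive systems improve in two ways: individuals learn, and selection replaces those who do badly. Lesmana, Feng, Chen and Lai~\cite{lesmana} combined the two in {\tt EvoSK}, which adds Bak--Sneppen replacement~\cite{bak} to the Sherrington--Kirkpatrick (SK) game~\cite{garnier}. In their simulations the evolving population outperforms every fixed temperature, and the gain disappears if the replaced agent is picked at random. These comparisons use one learning rule. This leaves two questions. Could a better learning rule do whatever selection does? And how much can learning and selection achieve together?

For symmetric couplings, selection cannot improve on the limiting reward of the best rule. Message passing already comes arbitrarily close to the optimum~\cite{montanari,eams}, under a hypothesis that has now been proved~\cite{lopatto,chen}. We therefore let the couplings be partly reciprocal, as in the original game~\cite{garnier}, and compare selection with \emph{all} rules that observe payoffs.

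We prove three results. First, for every $|\kappa|<1$ and fixed temperatures bounded away from $[0,\max(\kappa,0)]$, every rule needs of order $N$ rounds to settle at a positive reward. Second, close to the instability of random play, plain $Q$-learning does settle at a positive reward after one extremal selection event. Third, the best reward of any rule with $o(N)$ rounds is exactly $(1+\kappa)P_*$, and for weak non-reciprocity, selected temperatures support equilibria near that value.

Mean-field theory has long predicted that asymmetry destroys glassy fixed points and makes particular dynamics chaotic~\cite{cs,scs,galla}. Theorem~\ref{thm:learn} gives a rigorous counterpart that covers every rule. For independent couplings it is close to what standard state-evolution arguments give~\cite{bolthausen,wu}; the difficulty lies in reciprocities near one. The query lower bounds of Refs.~\cite{babichenko,goldberg} concern worst-case games, and the hardness results of Ref.~\cite{huang} concern stable optima of energy landscapes. In ecology, extinctions are known to create outlier eigenvalues~\cite{baron} and to stabilize chaotic communities~\cite{park}. These are the closest precedents we know for the mechanism of Theorem~\ref{thm:select}.

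\section{Model}

\subsection{The SK Game with Partial Reciprocity}

Agent $i$ plays $\sigma_i=\pm1$ and earns $\sigma_i(J\sigma)_i$. The pairs $(J_{ij},J_{ji})$, $i<j$, are independent centered Gaussian vectors with
\begin{equation}
\E J_{ij}^2=\E J_{ji}^2=1/N,\qquad \E J_{ij}J_{ji}=\kappa/N,
\end{equation}
and $J_{ii}=0$. Reference~\cite{lesmana} takes $\kappa=1$. We write $\av$ for the average over agents, $\langle a,b\rangle=\av[ab]$ and $\|a\|^2=\langle a,a\rangle$. Functions act on vectors coordinatewise.

Under \emph{$Q$-learning} with memory parameter $\alpha$, the agents draw independent actions with means $m_i$ and update their incentives:
\begin{equation}
\begin{aligned}
m_i(n)&=\tanh[Q_i(n)/T_i],\\
Q(n+1)&=(1-\alpha)Q(n)+\alpha J\sigma(n).
\end{aligned}
\label{eq:Q}
\end{equation}
We take $Q(0)=Jx(0)$. Then $Q(n)=Jx(n)$, where the \emph{state} $x(n+1)=(1-\alpha)x(n)+\alpha\sigma(n)$ is the discounted average of past play. The expected fitness of agent $i$ is $m_iQ_i$. An agent with $T_i=\infty$ plays at random.

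A state $x\in[-1,1]^N$ has collective reward $R(x)=\langle x,Jx\rangle$. We call it \emph{$\delta$-settled} if
\begin{equation}
\big\|x-\big(\tanh[(Jx)_i/T_i]\big)_i\big\|\le\delta .
\end{equation}
For $\delta=0$ this is a logit equilibrium. Random play, $x=0$, is always settled and earns nothing. The spectrum of $J$ fills an ellipse whose right end is $1+\kappa$~\cite{elliptic}. At long memory and uniform temperature, random play therefore becomes unstable at the \emph{edge} $T=1+\kappa$.

\subsection{Arbitrary Rules and Selected Temperatures}

In each round a \emph{rule} chooses a pure or mixed profile $v\in[-1,1]^N$ and observes $Jv$, which lists the payoffs of all agents. At the end it outputs a state. Each choice may be any measurable function of the earlier observations and of independent randomness. This class contains Eq.~\eqref{eq:Q}, {\tt EvoSK} with any of its inheritance rules, and a planner who sees every payoff. Since $N$ rounds reveal $J$, no lower bound for this class can go beyond $N$ rounds.

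Temperatures are \emph{fixed} if they are independent of $J$. They may still be heterogeneous and tuned at will. They are \emph{selected} if they depend on observed payoffs.

\section{Learning, Selection, and Optimality}

\subsection{Learning Alone Cannot Settle at a Positive Reward}

\begin{theorem}\label{thm:learn}
Let $-1<\kappa<1$, $T_0>\max(\kappa,0)$ and $r>0$. There are $\delta,c>0$ such that the following holds for all large $N$. For all fixed temperatures $T_i\in[T_0,\infty]$ and every rule with at most $cN$ rounds, the output $x$ satisfies
\[
\mathbb P\big(x\text{ is $\delta$-settled and }\|x\|\ge r\big)\le e^{-cN}.
\]
\end{theorem}

With high probability $\|J\|\le3$, so $R(x)\le3\|x\|^2$. Every accurate equilibrium within reach thus has negligible reward. A rule may output the best state it has visited, so the conclusion covers the whole trajectory.

The proof (Appendix~\ref{sec:pf1}) works with a branching ratio. Let $\chi_i=(1-m_i^2)/T_i$ be the susceptibility, and let $a$ be the feedback of an agent on its own incentive. Put
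\begin{equation}
B=\av\big[\chi^2/(1-a\chi)^2\big].
\end{equation}
We show that a nonzero settled state within reach has $B\le1$. When $\kappa^2B<1$, it also retains no memory of the path that led to it. But a nonzero state without memory has $B>1$. The argument fails at exact reciprocity, the case in which Ref.~\cite{lesmana} reports critical branching.

\subsection{One Extremal Selection Event Suffices}

Consider the following protocol, with parameters $\gamma,\epsilon_0,\tau>0$.
\begin{enumerate}
\item Give every agent the temperature $T=(1+\kappa)/(1+\gamma)$. Run Eq.~\eqref{eq:Q} from $x(0)=\epsilon_0\xi$, where the $\xi_i$ are independent random signs.
\item After $\lfloor\tau/\alpha\rfloor$ rounds, replace the $\lfloor\gamma^{3/4}N\rfloor$ agents of lowest expected fitness by agents with $T_i=\infty$.
\item Continue with Eq.~\eqref{eq:Q}.
\end{enumerate}

\begin{theorem}\label{thm:select}
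Let $-1<\kappa<1$ and let $\gamma>0$ be sufficiently small. There are $\epsilon_0,\tau,\delta_0>0$ with the following property. Fix $0<\delta\le\delta_0$ and $L<\infty$, and then fix a sufficiently small $\alpha>0$. With probability tending to one as $N\to\infty$, in all but at most $40/(\alpha\delta)$ of the $\lfloor L/\alpha\rfloor$ rounds after the replacement, $x(n)$ is $\delta$-settled and
\[
R(x(n))\ge\gamma/\ln^3(1/\gamma).
\]
\end{theorem}

The reward bound does not depend on $\delta$, and the number of exceptional rounds does not depend on $N$. For small $\gamma$ we have $T>\max(\kappa,0)$. Theorem~\ref{thm:learn} therefore applies to the same population without replacement, and also after the same number of agents is replaced at random. Together the two theorems give the separation: \emph{with the same distribution of temperatures, assignment by fitness lets plain $Q$-learning do in $O(1)$ rounds what takes every rule $\Omega(N)$ rounds under random assignment.}

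The reason selection must be extremal is a difference of exponents (Appendix~\ref{sec:pf2}). Near the edge, many collective modes grow at rates of at most about $\gamma$. Removing a fraction $p$ of the agents damps a generic mode at a rate of order $p$. The least-fit agents, however, carry only a fraction of order $p^3$ of the mode that the population currently occupies. When $p^3\ll\gamma\ll p$, that mode survives and its competitors decay.

\subsection{The Exact Ceiling on the Collective Reward}

At $\kappa=1$ the largest reward converges to $2P_*$, where $P_*\approx0.7632$~\cite{ac}. Only the symmetric part of $J$ enters $R$, so for general $\kappa$ the optimum is $\sqrt{2(1+\kappa)}\,P_*$. Put
\[
\mathcal I(s)=\int_0^s\artanh,\qquad
R_T=2\max_{0\le s\le1}\big[P_*s^2-T\,\mathcal I(s)\big].
\]

\begin{theorem}\label{thm:opt}
Let $\epsilon>0$.

(a) For $-1<\kappa\le1$ there is $c>0$ such that, for large $N$, a rule with at most $cN$ rounds achieves $R\ge(1+\kappa)P_*+\epsilon$ with probability at most $e^{-cN}$. Some rule with a bounded number of rounds achieves $R\ge(1+\kappa)P_*-\epsilon$ with probability tending to one.

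(b) For each $T>0$ there is $\kappa_0<1$ such that the following holds for all $\kappa\in(\kappa_0,1)$ and all $\delta>0$. Some rule with a bounded number of rounds selects temperatures $T_i\in[T,\infty]$ and outputs a state which, with probability tending to one, is $\delta$-settled and has $R\ge R_T-\epsilon$.
\end{theorem}

Part (a) includes evolutionary rules and does not require the state to be settled. Part (b) extends the separation far from the edge, although its rule is a designed one. With all $T_i\ge1$ and $\kappa$ slightly below one, selection sustains a settled reward close to $R_1\approx0.25$, while fixed temperatures sustain none. Also $R_T\to2P_*$ as $T\to0$, so settled states approach the ceiling as $\kappa\to1$. The proof is in Appendix~\ref{sec:pf3}.

\section{Conclusions}

Selection stores information about the couplings in the temperatures of the agents. In the non-reciprocal SK game this gives access to equilibria with positive reward, which learning at fixed temperatures cannot reach on the same time scale. Neither learning nor selection can pass the ceiling $(1+\kappa)P_*$ in $o(N)$ rounds.

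Theorem~\ref{thm:learn} does not cover agents with $T_i\le\kappa$, whom self-feedback can make bistable. Theorem~\ref{thm:select} treats one selection event near the edge. We prove nothing about the stationary state or the avalanche exponent of {\tt EvoSK} itself.

\appendix
\section{Method}

Here $-1<\kappa\le1$. We reduce every rule to a process for one agent. The conditioning step is Bolthausen's~\cite{bolthausen}. Its elliptic form appears in Ref.~\cite{gueddari}, and the orthogonalization of queries in Ref.~\cite{wu}.

\subsection{\label{sec:gauss}Gaussian Representation of the Payoffs}

Let $\tilde J$ have the law of $J$ plus an independent diagonal with $\mathcal N(0,(1+\kappa)/N)$ entries. This law is invariant under orthogonal conjugation.

A rule run on $J$ can be simulated on $\tilde J$. Split the agents into $K$ nearly equal blocks, and let $J$ and $\tilde J$ share their off-diagonal blocks and have independent diagonal blocks. Give the rule the diagonal blocks of $J$ as private randomness. It then computes $Jv$ from $K$ queries to $\tilde J$, one for each block of $v$. For any $\eta>0$ and large $K$, the usual Gaussian norm bound gives $\|J-\tilde J\|\le\eta$ with probability $1-e^{-\Omega(N)}$.

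Treat the output as a last query and apply Gram--Schmidt. We may then assume that the queries $u_1,\dots,u_k$ are orthonormal and that the output lies in their span $V$.

Condition on the past, and expand $\tilde Ju_j$ in an orthonormal basis extending $u_1,\dots,u_j$. By invariance, the components are independent Gaussians. The component along $u_l$, $l<j$, has mean $\kappa\langle u_j,\tilde Ju_l\rangle$ and variance $(1-\kappa^2)/N$. The others are centered, with variance $(1+\kappa)/N$ along $u_j$ and $1/N$ otherwise. Hence there are standard Gaussian vectors $g_j$, each independent of the past, such that
\begin{align*}
\tilde Ju_j={}&g_j+\kappa\sum_{l<j}\langle u_j,g_l\rangle u_l
+(\sqrt{1+\kappa}-1)\Omega_{jj}u_j\\
&+(\sqrt{1-\kappa^2}-1)\sum_{l<j}\Omega_{lj}u_l .
\end{align*}
Here $\Omega$ is the upper triangular matrix with entries $\Omega_{lj}=\langle u_l,g_j\rangle$, $l\le j$. These are independent $\mathcal N(0,1/N)$ variables, so
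\[
\mathbb P\big(\|\Omega\|>2\sqrt{k/N}+\eta\big)\le e^{-N\eta^2/2}.
\]
Define $Zv=\sum_j\langle v,u_j\rangle g_j$, with adjoint $Z^*v=\sum_j\langle v,g_j\rangle u_j$. Summing over $j$ gives
\begin{equation}
\|\tilde Jv-(Z+\kappa Z^*)v\|\le4\|\Omega\|\,\|v\|,\qquad v\in V.
\label{eq:rep}
\end{equation}

Now let the number of rounds be bounded or grow sufficiently slowly, and let $K\to\infty$ slowly. The rows of $(g_1,\dots,g_k)$ are independent, so the law of large numbers gives the following.

\emph{Property (G).} Uniformly over bounded $v,v'\in V$, we have $Jv=(Z+\kappa Z^*)v+o(1)$. The empirical law of $(Zv,Zv')$ approaches, together with each moment, the centered Gaussian law whose covariance is the Gram matrix of $(v,v')$.

\subsection{Reduction to a Single Agent}

A \emph{single-agent process} consists of a filtration $\mathcal F_0\subset\dots\subset\mathcal F_k$ and random variables $U_j,G_j$, $1\le j\le k$. The $U_j$ are orthonormal in $L^2$, and $U_j$ is $\mathcal F_{j-1}$-measurable. Each $G_j$ is standard normal, $\mathcal F_j$-measurable and independent of $\mathcal F_{j-1}$. We reuse the notation
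\[
V=\operatorname{span}\{U_j\},\quad ZU_j=G_j,\quad Z^*v=\sum_j\E[vG_j]U_j,
\]
and write $\|\cdot\|$ for the $L^2$ norm. This definition does not involve $\kappa$.

\begin{lemma}\label{lem:down}
For each $\eta>0$ there is $c>0$ such that the following holds for large $N$. Let a rule with at most $cN$ rounds output $x$, and let $\mathcal E$ be an event of probability at least $e^{-cN}$. After conditioning on a suitable sub-event of $\mathcal E$ and drawing an agent $i$ uniformly, there are a single-agent process with $i$ measurable for $\mathcal F_0$, and an $X\in V$, such that
\[
\|X-x_i\|+\|(Z+\kappa Z^*)X-(Jx)_i\|\le\eta .
\]
\end{lemma}

\emph{Proof.} It suffices to obtain the bound $O(\eta)$. Take $c$ small. After discarding an event of probability at most $e^{-cN}/2$, we have $\|J-\tilde J\|\le\eta$, $\|\Omega\|\le\eta$ and $\|Z\|\le3$.

The coefficients $\lambda_j=\langle x,u_j\rangle$ and $\lambda'_j=\langle x,g_j\rangle$ then form a point in the ball of radius $4$ in $\mathbb R^{2k}$. This ball is covered by $(9/\eta)^{2k}$ balls of radius $\eta$. For small $c$, there is thus a sub-event of probability at least $e^{-\eta^2N}$ on which $(\lambda,\lambda')$ lies within $\eta$ of a deterministic point $(\bar\lambda,\bar\lambda')$. Condition on it. The conditioned law has relative entropy at most $\eta^2N$.

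Let $\mathcal F_j$ be generated by $i$, the private randomness and $g_1,\dots,g_j$. Put $U_j=u_{j,i}$. These variables are orthonormal because the $u_j$ are. By the chain rule, and by superadditivity of relative entropy with respect to a product measure,
\[
\sum_j\E\,\mathrm{KL}\big(\operatorname{Law}(g_{j,i}\mid\mathcal F_{j-1})\,\big\|\,\mathcal N(0,1)\big)\le\eta^2 .
\]
Let $G_j$ be the image of $g_{j,i}$ under the increasing map from this conditional law to $\mathcal N(0,1)$. It is standard normal and independent of $\mathcal F_{j-1}$. Talagrand's inequality $W_2^2\le2\,\mathrm{KL}$ for the standard Gaussian~\cite{talagrand} gives $\sum_j\|G_j-g_{j,i}\|^2\le2\eta^2$.

Put $X=\sum_j\bar\lambda_jU_j$. Then $\|X-x_i\|\le\eta$ and $\|ZX-(Zx)_i\|=O(\eta)$. Moreover,
\[
\E[XG_j]=\E\lambda'_j+\E[x_i(G_j-g_{j,i})]+\E[(X-x_i)G_j].
\]
As vectors indexed by $j$, the last two terms are $O(\eta)$, by the Cauchy--Schwarz and Bessel inequalities. The first is within $\eta$ of $\bar\lambda'$. So $\|Z^*X-(Z^*x)_i\|=O(\eta)$, and Eq.~\eqref{eq:rep} finishes the proof. $\square$

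\begin{lemma}\label{lem:up}
Given a single-agent process and $X\in V$, some rule with $k$ rounds computes $x\in\mathbb R^N$ such that the empirical law of $(x,Jx)$ converges to the law of $(X,(Z+\kappa Z^*)X)$. The convergence is in $W_2$, in probability.
\end{lemma}

\emph{Proof.} The rule simulates $\tilde J$ by adding its own random diagonal, and it rescales its queries into the cube. It recovers $g_j$ from the $j$th answer. At $\kappa=1$ it draws the unobserved components itself.

Using conditional distributions, write $U_j=F_j(\omega,G_1,\dots,G_{j-1})$ in law, with an independent seed $\omega$. Give each agent its own seed, and query the vector with entries $F_j(\omega_i,g_{1,i},\dots,g_{j-1,i})$. The agents are then independent copies of the process. By the law of large numbers, Gram--Schmidt changes these queries by $o(1)$. Put $x=\sum_j\E[XU_j]u_j$. Then $\langle x,g_j\rangle\to\E[XG_j]$, and Eq.~\eqref{eq:rep} gives the claim. $\square$

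\section{Theoretical Analysis of the Separation}

We prove the three theorems in turn. Symbols introduced in a subsection are local to it.

\subsection{\label{sec:pf1}Why Learning Alone Cannot Settle}

Suppose Theorem~\ref{thm:learn} fails. Lemma~\ref{lem:down} then gives a sequence of single-agent processes, each with an $\mathcal F_0$-measurable $T\ge T_0$ and an $x\in V$, such that
\[
r/2\le\|x\|\le2,\qquad\|x-\phi(Q)\|\le\delta\to0 .
\]
Here $\phi(Q)=\tanh(Q/T)$, $z=Zx$ and $Q=z+\kappa Z^*x$. Let $w=ZZ^*x$, the projection of $x$ onto the span of the $G_j$. Below, $o(1)$ refers to this sequence. Constants depend only on $\kappa$ and $T_0$, and never on $k$.

\emph{(a) Causality.} Adding independent Brownian bridges, write $G_j=W_j-W_{j-1}$ for a Brownian motion $W$ on $[0,k]$. Let $\mathcal G_t$ be generated by $\mathcal F_{\lfloor t\rfloor}$ and by $W$ up to time $t$. Later increments of $W$ are independent of $\mathcal G_t$.

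For $v=\sum v_jU_j$, put $v_t=\sum_{j\le t+1}v_jU_j$ and $(Zv)_t=\E[Zv\mid\mathcal G_t]$. Both are $\mathcal G_t$-measurable, and
\begin{equation}
\|v-v_t\|^2=\sum_{j>t+1}v_j^2\le\|Zv-(Zv)_t\|^2 .
\label{eq:causal}
\end{equation}
Every Wiener integral $H$ with deterministic integrand satisfies
\begin{equation}
\E[xH]=\E[wH].
\label{eq:chaos}
\end{equation}
Taking $H=w-w_t$ gives $\|w-w_t\|\le\|x-x_t\|\le\|z-z_t\|$. Hence $Q_t=z_t+\kappa(Z^*x)_t$ satisfies $\|Q-Q_t\|\le2\|z-z_t\|$.

\emph{(b) The branching ratio is at most one.} Choose $t$ with $\|z-z_t\|=\rho:=\sqrt\delta$. There are orthonormal Wiener integrals $H=(H_1,H_2)$ over $(t,k]$ and numbers $\mu$ and $\nu\ge0$ with
\[
z-z_t=\rho H_1,\qquad w-w_t=\rho(\mu H_1+\nu H_2).
\]
By (a), $\mu^2+\nu^2\le1$. Define the feedback $a$, the memory $b$ and its image $\zeta$ by
\[
a=\kappa\mu,\quad b=\kappa Z^*x-ax,\quad\zeta=Zb=\kappa w-az .
\]
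Thus $Q=z+ax+b$ and $\zeta-\zeta_t=\kappa\nu\rho H_2$.

Let $A,D,P\in\mathbb R^2$ be the conditional expectations of $xH/\rho$, $bH/\rho$ and $QH/\rho$ given $\mathcal G_t$. Equations~\eqref{eq:causal} and \eqref{eq:chaos}, with the conditional Bessel inequality, give
\begin{gather*}
\E A=(\mu,\nu),\quad\E|A|^2\le1,\quad\E|D|^2\le\kappa^2\nu^2,\\
P=(1,0)+aA+D .
\end{gather*}
Put $\chi_t=\phi'(Q_t)$. Since $\phi'$ is bounded and Lipschitz,
\[
|\phi(Q)-\phi(Q_t)-\chi_t(Q-Q_t)|\le C|Q-Q_t|^{3/2}.
\]
H\"older's inequality with exponents $4/3$ and $4$ now gives
\begin{equation}
A=\chi_tP+\Delta,\qquad\E|\Delta|\le C(\delta+\rho^{3/2})/\rho\to0 .
\label{eq:lin}
\end{equation}

So $A$ and $P$ are nearly parallel. Write $A\wedge P=A_1P_2-A_2P_1$. Evaluating it in two ways gives
\[
A_2=A\wedge D-\Delta\wedge P .
\]
Since $P$ is bounded in $L^2$, there is an event $\mathcal A$ of probability $1-o(1)$ on which $|\Delta||P|\le o(1)$. Integrate the last identity over $\mathcal A$, and apply Cauchy--Schwarz to $A_2$ on the complement. This yields $\nu\le|\kappa|\nu+o(1)$. As $|\kappa|<1$, we get $\nu\to0$, and hence $D\to0$ in $L^2$.

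Next, $a\le\max(\kappa,0)+o(1)$. For $\kappa\ge0$ this follows from $\mu\le1$. For $\kappa<0$, Eq.~\eqref{eq:lin} gives $A_1P_1\ge-o(1)$ on $\mathcal A$. Integrating, we find $\mu(1+\kappa\E[\one_{\mathcal A}A_1^2])\ge-o(1)$, so $\mu\ge-o(1)$.

By the hypothesis on $T_0$, the quantity $1-a\phi'$ is therefore bounded below by a positive constant. Put $\psi=\phi'(Q)/[1-a\phi'(Q)]$, which is bounded. The first component of Eq.~\eqref{eq:lin} says that $A_1-\psi\to0$ in $L^1$. In particular $\E\psi^2=\E[\psi A_1]+o(1)\le\|\psi\|+o(1)$. We conclude that
\begin{equation}
a=\kappa\E\psi+o(1),\qquad B:=\E\psi^2\le1+o(1).
\label{eq:B}
\end{equation}

\emph{(c) The memory vanishes.} The equation $f(y)=\phi(y+af(y))$ defines a bounded odd function $f$, depending on $T$, with $f'$ and $f''$ uniformly bounded. Since $\phi(Q)=f(Q-a\phi(Q))$, we have in $L^2$
\begin{equation}
x=f(z+b)+o(1),\qquad\psi=f'(z+b)+o(1).
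\label{eq:f}
\end{equation}
Let $e(s)=\|\zeta-\zeta_s\|$. This function is continuous, with $e(k)=0$ and $e(0)=\|b\|$. By Eq.~\eqref{eq:causal}, $\|b-b_s\|\le e(s)$.

Take any $s<s'$ with $\zeta_s\ne\zeta_{s'}$. Put $d=\|z_{s'}-z_s\|$, $y=z+b_s$ and $G=(\zeta_{s'}-\zeta_s)/\|\zeta_{s'}-\zeta_s\|$. By Eq.~\eqref{eq:chaos},
\[
\|\zeta_{s'}-\zeta_s\|=\kappa\E[xG]-a\E[zG].
\]
Expanding Eq.~\eqref{eq:f} around $y$, as in (b), gives
\begin{align*}
\E[xG]={}&\E[f(y)G]+\E[f'(y)(b-b_s)G]\\
&+O(e(s)^{3/2})+o(1).
\end{align*}
Given $\mathcal G_s$, the pair $(y,G)$ is Gaussian with covariance $\E[zG]$, and $|\E[zG]|\le d$. Integration by parts gives
\begin{align*}
\E[f(y)G]&=\E f'(y)\,\E[zG],\\
\E[f'(y)^2G^2]&=\E f'(y)^2+O(d).
\end{align*}
Also $\|f'(y)-\psi\|\le Ce(s)+o(1)$. Using Eq.~\eqref{eq:B} and Cauchy--Schwarz, we obtain
\begin{multline*}
\|\zeta_{s'}-\zeta_s\|\le\Big[|\kappa|\sqrt{1+Cd+Ce(s)}\\
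+Cd+C\sqrt{e(s)}\Big]e(s)+o(1),
\end{multline*}
uniformly in $s$ and $s'$. The bound is trivial when $\zeta_s=\zeta_{s'}$.

There is a constant $d_0>0$ such that the bracket is at most $(1+|\kappa|)/2$ whenever $d,e(s)\le d_0$. In that case the triangle inequality gives
\begin{equation}
e(s)\le\frac{2\,e(s')}{1-|\kappa|}+o(1).
\label{eq:step}
\end{equation}
Split $[0,k]$ into at most $1+4/d_0^2$ intervals, on each of which $d\le d_0$. Suppose $e=o(1)$ at the right end of one of them. By continuity and Eq.~\eqref{eq:step}, $e$ cannot reach $d_0$ inside it, so $e=o(1)$ at its left end too. Starting from $e(k)=0$, we obtain $\|b\|\to0$.

\emph{(d) No nonzero state remains.} Now $x=f(z)+o(1)$, where $z\sim\mathcal N(0,q)$ is independent of $T$ and $q=\|x\|^2$. Pass to a subsequence along which $a$, $q$ and the law of $1/T$ converge. In the limit,
\[
q=\E f(z)^2>0,\qquad\E f'(z)^2\le1 .
\]
For each $T$ the function $f$ is odd. The Gaussian Poincar\'e inequality gives $\E_zf^2\le q\,\E_zf'^2$, with equality only if $f$ is linear. So $f$ is linear for almost every $T$. Being bounded, it vanishes, which contradicts $q>0$. This proves Theorem~\ref{thm:learn}. $\square$

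\subsection{\label{sec:pf2}Why Extremal Selection Settles the Population}

Put $p=\gamma^{3/4}$. We choose the parameters in the order $\gamma,\eta,\tau,\epsilon_0,\delta,L,\alpha$, where $\eta\le\gamma^2$ is auxiliary, and let $N\to\infty$ last. Constants $C$ depend only on $\kappa$. Here $o(1)$ means a term that vanishes in probability as $N\to\infty$, uniformly over the time horizon. We work on the event $\|J\|\le3$.

\emph{(a) The mean flow.} Let $\mathcal K$ be the set replaced in the actual run. In the time $t=\alpha n$, consider the flow
\begin{equation}
\dot x=v:=m-x,\quad m=\one_{\mathcal S}\tanh Y,\quad Y=Jx/T,
\label{eq:flow}
\end{equation}
started at $\epsilon_0\xi$. The set $\mathcal S$ contains all agents before time $\tau$, and is the complement of $\mathcal K$ afterwards.

The accumulated sampling error $\alpha\sum_n[\sigma(n)-m(n)]$ has squared norm at most $4\alpha(\tau+L)+o(1)$, because its cross terms are centered and have variance $O(1/N)$. By Gr\"onwall's inequality, the actual run stays within $O_{\tau,L}(\sqrt\alpha)+o(1)$ of the flow.

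Append to the run the queries of an Euler scheme for Eq.~\eqref{eq:flow}, with a step that tends to zero slowly as $N\to\infty$. Include the vectors $x$ and $m$ and their restrictions to $\mathcal S$. All these vectors of the flow then lie within $o(1)$ of $V$, and Property (G) applies to them. For any such vector $h$,
\begin{equation}
\frac{\langle h,Jh\rangle}{T}=(1+\gamma)\Big(\|h\|^2-\tfrac12\|Zh-h\|^2\Big)+o(1).
\label{eq:quad}
\end{equation}

\emph{(b) The state at the time of selection.} Mixed moments of $J$ and $J^{\top}$ converge, so $\|e^{tJ}\xi\|^2$ and its derivative have deterministic limits. By Schur's inequality, the first limit is at least the average of $|e^{t\lambda}|^2$ over the limiting spectrum. That spectrum is uniform on the ellipse with semi-axes $1\pm\kappa$~\cite{elliptic}. The limit therefore grows at exponential rate at least $2(1+\kappa)$.

Its logarithmic derivative is twice the Rayleigh quotient of $J$ at $e^{tJ}\xi$. We can thus fix $\tau$ such that this quotient, at $t=\tau/T$, exceeds $(1+\kappa)(1-\eta^2/4)$.

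By Khintchine's inequality, the linearized flow and its image under $J$ have bounded empirical moments on $[0,\tau]$, after division by $\epsilon_0$. As $\epsilon_0\to0$, Gr\"onwall's inequality shows that Eq.~\eqref{eq:flow} differs from its linearization by a vanishing multiple of $\epsilon_0$. The same bound holds for $Y-\tanh Y$. It also holds for $\artanh x-x$, since $|x_i|\le1-e^{-\tau}/2$.

Fix $\epsilon_0$ small, and put
\[
c_0=\|x(\tau)\|,\qquad u=x(\tau)/c_0,\qquad\hat u=Zu .
\]
The amplitude $c_0$ is bounded below independently of $N$. By Eq.~\eqref{eq:quad}, $\|\hat u-u\|\le\eta$. Since $Z^*\hat u=u+o(1)$, it follows that
\begin{equation}
\begin{aligned}
Ju/T&=(1+\gamma)u+O(\eta),\\
\langle u,Jh\rangle/T&=(1+\gamma)\langle u,h\rangle+O(\eta\|h\|)+o(1).
\end{aligned}
\label{eq:eig}
\end{equation}

\emph{(c) Selection damps every direction but one.} The set $\mathcal K$ consists of the agents with the smallest $|Q_i|$. For small $\alpha$, the vector $Q$ is a multiple of $\hat u+O(\eta)$. Define $\ell=O(p)$ by $\mathbb P(|\mathcal N(0,1)|\le\ell)=p$. Since $\hat u$ is asymptotically standard normal, $\mathcal K$ differs from $\{|\hat u|\le\ell\}$ in a fraction of agents that tends to zero with $\eta$.

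By Property (G), $Zh$ is $\langle h,u\rangle\hat u$ plus an independent Gaussian of variance $\|h\|^2-\langle h,u\rangle^2$. For small $\eta$, using the fourth moment on the difference of the two sets, we get
\begin{align*}
\|\one_{\mathcal K}\hat u\|^2&\le Cp^3,\\
\|\one_{\mathcal K}Zh\|^2&\ge p\big(\|h\|^2-\langle h,u\rangle^2\big)-\gamma\|h\|^2-o(1).
\end{align*}
If $h$ is supported on $\mathcal S$, then $\|Zh-h\|\ge\|\one_{\mathcal K}Zh\|$. For such $h$, Eq.~\eqref{eq:quad} becomes
\begin{equation}
\frac{\langle h,Jh\rangle}{T}\le(1+2\gamma)\|h\|^2-\frac p2\big(\|h\|^2-\langle h,u\rangle^2\big)+o(1).
\label{eq:damp}
\end{equation}
From now on $t\ge\tau$.

\emph{(d) The amplitude stays small.} Put
\[
\Phi=-\av\ln(1-m^2),\quad\Psi=\av[m\artanh m-m^2].
\]
Comparing power series gives $\Psi\ge\frac13\av[m^4]$ and $\|m\|^2\le\Phi\le\|m\|^2+2\Psi$. Since $\dot Y=Jm/T-Y$, Eq.~\eqref{eq:quad} gives
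\[
\dot\Phi=2\langle m,\dot Y\rangle\le2\gamma\|m\|^2-2\Psi+o(1).
\]
When $\Phi=5\gamma$, either $\|m\|^2\ge4\gamma$ or $2\Psi\ge\gamma$. In both cases the right side is negative. For small $\epsilon_0$ we therefore have $\Phi\le5\gamma$ at all times. Integrating, we find on every time interval $I$
\begin{equation}
\int_I\av[m^4]\,dt\le C(\gamma+\gamma^2|I|).
\label{eq:four}
\end{equation}
Splitting according to whether $|\hat u|\le\ln(1/\gamma)$ also gives
\begin{equation}
\beta:=\|u(\one_{\mathcal K}+m^2)\|\le C\gamma^{9/8}+\ln(1/\gamma)\sqrt{\av[m^4]}.
\label{eq:beta}
\end{equation}

\emph{(e) The trajectory has bounded length.} We use the Lyapunov function of Hofbauer and Sandholm for stable games~\cite{hs},
\[
\Gamma=\av\big[\one_{\mathcal S}\big(\ln\cosh Y+\mathcal I(x)-xY\big)\big].
\]
Write $v=v_{\mathcal S}+v_{\mathcal K}$ for the two restrictions of $v$. Then
\[
\dot\Gamma=\langle v_{\mathcal S},Jv\rangle/T-\mathcal D,\quad
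\mathcal D=\langle v_{\mathcal S},Y-\artanh x\rangle .
\]
On $\mathcal S$, the function $\Gamma$ is a Bregman divergence of $\mathcal I$ between $x$ and $m$, and $\mathcal D$ is the sum of the two such divergences. As $\mathcal I''\ge1$, we have $\mathcal D\ge\Gamma\ge\frac12\|v_{\mathcal S}\|^2$ and $\mathcal D\ge\|v_{\mathcal S}\|^2$. Equation~\eqref{eq:damp}, with $2\gamma\le p/4$, now gives
\[
\dot\Gamma\le-\frac p4\Gamma+\frac p2\langle v_{\mathcal S},u\rangle^2+C\|v_{\mathcal S}\|\|v_{\mathcal K}\|+o(1).
\]
On $\mathcal K$ we have $\dot v=-v$. Put
\[
s=\langle v,u\rangle,\qquad\Lambda=\sqrt{2\Gamma+\iota}+C_1\|v_{\mathcal K}\|\ge\|v\| .
\]
Here $C_1$ is a large constant, and $\iota>0$ tends to zero slowly as $N\to\infty$. Then
\begin{equation}
\dot\Lambda\le-\frac p8\Lambda+\frac p2|s|+o(1).
\label{eq:Lam}
\end{equation}

Next, $\dot v=-v+(1-\one_{\mathcal K}-m^2)Jv/T$. By Eq.~\eqref{eq:eig},
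\[
|\dot s|\le g\Lambda+o(1),\qquad g=C(\gamma+\beta).
\]
Equations~\eqref{eq:four} and \eqref{eq:beta}, with Cauchy--Schwarz, give
\begin{equation}
\int_Ig\,dt\le C\gamma^{1/8}\ln(1/\gamma)\,(1+p|I|).
\label{eq:g}
\end{equation}

Just after the selection, (b) and (c) show that both $v$ and $Y-\artanh x$ equal $c_0[\gamma u+O(\gamma^{9/8})]$. Also $\|v_{\mathcal K}\|=O(c_0\gamma^{9/8})$. Hence at that time $s\ge\gamma c_0/2$ and $\Lambda/s\le2$.

As long as $\Lambda\le16s$, the quantity $s$ decays at most exponentially. It then stays above a positive constant on our finite horizon, and the $o(1)$ errors are negligible. Suppose $\Lambda/s$ first rises from $8$ to $16$ over an interval $I$, staying between these values. By Eq.~\eqref{eq:Lam}, its derivative there is at most $-p/2+256g+o(1)$. This would give
\[
8\le-p|I|/2+256\int_Ig\,dt+o(1),
\]
which contradicts Eq.~\eqref{eq:g} for small $\gamma$.

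Thus $\|v\|\le16s$ throughout. Since $s$ is the derivative of $\langle x,u\rangle\le1$,
\begin{equation}
\langle x,u\rangle\ge c_0,\qquad\int_\tau^{\tau+L}\|v\|\,dt\le16 .
\label{eq:length}
\end{equation}
The residual $\|v\|$ is Lipschitz in time. For small $\alpha$ it therefore exceeds $\delta/2$ in at most $40/(\alpha\delta)$ rounds. In every other round the actual state is $\delta$-settled, by (a).

\emph{(f) The reward.} Take $\delta_0\ll\gamma^2c_0^2$ and consider one of these rounds. Then $Y=Jm/T+O(\delta)$ and $\langle m,u\rangle\ge c_0-\delta$. Since $\langle m,Y\rangle=\|m\|^2+\Psi$, Eq.~\eqref{eq:damp} gives
\[
\Psi+\frac p2\big(\|m\|^2-\langle m,u\rangle^2\big)\le3\gamma\|m\|^2 .
\]
Hence $\av[m^4]\le9\gamma\|m\|^2$ and $\langle m,u\rangle\ge\|m\|/2$. By Eq.~\eqref{eq:eig}, it follows that $\langle u,Y-m\rangle\ge\gamma\|m\|/4$.

On the other hand, $|y-\tanh y|\le|y|\tanh^2y$, so $|Y-m|\le|Y|(\one_{\mathcal K}+m^2)$. This gives $\langle u,Y-m\rangle\le C\beta\|m\|$. Thus $\beta\ge\gamma/C$, and Eq.~\eqref{eq:beta} yields
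\[
\|m\|^2\ge\frac{\gamma}{C\ln^2(1/\gamma)} .
\]
Finally, $R(x)=T\langle m,Y\rangle+O(\delta)\ge T\|m\|^2-O(\delta)$. For small $\gamma$ and $\alpha$, the actual state has reward at least $\gamma/\ln^3(1/\gamma)$. This proves Theorem~\ref{thm:select}. $\square$

\subsection{\label{sec:pf3}Why the Ceiling Is the Parisi Value}

We use two facts about the case $\kappa=1$. First, $\max R\to2P_*$~\cite{ac}. The maximum over the cube is attained at a corner, because $J_{ii}=0$. Second, a bounded number of products with $J$ suffices to find $x\in[-1,1]^N$ with $R(x)\ge2P_*-\epsilon$, with probability tending to one. This is the algorithm of Ref.~\cite{eams}, Corollary~2.2, stopped before its final rounding to a corner. It assumes that the zero-temperature Parisi minimizer is strictly increasing, which is proved in Ref.~\cite{chen}, Theorem~1.3.

\emph{(a) Transfer between reciprocities.} In every single-agent process,
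\begin{equation}
\E[X(Z+\kappa Z^*)X]=(1+\kappa)\,\E[X\,ZX].
\label{eq:scale}
\end{equation}
Suppose a rule with $cN$ rounds achieves $(1+\kappa)P_*+\epsilon$ with probability at least $e^{-cN}$. Apply Lemma~\ref{lem:down} with small $\eta$. It gives an $X$ within $\eta$ of a $[-1,1]$-valued variable, with $\E[X\,ZX]\ge P_*+\epsilon/4$. Realize $X$ at $\kappa=1$ by Lemma~\ref{lem:up}, and clip the result to the cube. Its reward is at least $2P_*+\epsilon/2-O(\eta)$, which contradicts the first fact.

Conversely, apply Lemma~\ref{lem:down} to the algorithm in the second fact. Realize the resulting process at reciprocity $\kappa$, and clip. By Eq.~\eqref{eq:scale}, the reward is at least $(1+\kappa)P_*-\epsilon-O(\eta)$. This proves Theorem~\ref{thm:opt}(a).

\emph{(b) An approximately settled state.} Fix $T'>T$ close to $T$. At $\kappa=1$, let
\[
\mathcal U(x)=\tfrac12R(x)-T'\av\mathcal I(x).
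\]
A suitable multiple of a near-optimal state has $2\,\mathcal U\ge R_T-\epsilon/4$. Starting there, iterate $x\leftarrow x+\alpha(m-x)$, with $m=\tanh(Jx/T')$ and $\alpha=\min(1,T'/6)$. Since $\mathcal I''\ge1$ and $\|J\|\le3$, each step increases $\mathcal U$ by at least $\alpha T'\|m-x\|^2/4$. As $\mathcal U$ is bounded, any prescribed accuracy is reached in a bounded number of steps. Throughout, $R\ge2\,\mathcal U$.

Transfer this rule as in (a). The incentive changes by $O(\eta+1-\kappa)$. So for every $\delta_1>0$ there is $\kappa_0<1$ with the following property. For $\kappa>\kappa_0$, a bounded rule finds a state $x^\circ$ that is $\delta_1$-settled at temperature $T'$ and has $R(x^\circ)\ge R_T-\epsilon/2$.

\emph{(c) Selection removes the residual error.} It remains to pass from the fixed accuracy $\delta_1$ to an arbitrary $\delta$. Constants may now depend on $T$ and $T'$. Let $Q^\circ=Jx^\circ$ and let $\theta$ be small.

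Among the thresholds $\ell=\theta,\theta^2,\dots,\theta^{\lceil\theta^{-2}\rceil}$, there is one for which at most $\theta^2N$ of the $|Q_i^\circ|$ lie in $(\theta\ell,\ell]$. For this threshold, $\|Q^\circ\one_{|Q^\circ|\le\ell}\|\le2\theta\ell$. Take $\delta_1$ to be $\theta$ times the smallest threshold, and remove the least-fit agents:
\[
x^0=\tanh(Q^\circ/T')\,\one_{|Q^\circ|>\ell}.
\]
Both $\|x^0-x^\circ\|$ and $d:=\|Jx^0-Q^\circ\|$ are at most $C\theta\ell$.

Let $F_i(Q)$ be the point nearest to $x_i^0$ in the interval with endpoints $0$ and $\tanh(Q/T)$. It has the form $\tanh(Q/T_i)$ with $T_i\in[T,\infty]$, and it is $1/T$-Lipschitz in $Q$. It equals $x_i^0$ whenever $|Q-Q_i^\circ|\le(1-T/T')\ell$. Iterate $x^{n+1}=F(Jx^n)$. We claim that
\begin{equation}
\|x^{n+1}-x^n\|\le2^{-n}d/T .
\label{eq:lock}
\end{equation}

For $n=0$ this follows from $x^0=F(Q^\circ)$. Suppose it holds at all steps before $n$. Then $\|Jx^j-Q^\circ\|\le C\theta\ell$ for all $j\le n$. By Chebyshev's inequality, each $x^{j+1}$ with $j\le n$ differs from $x^0$ in at most $C\theta^2N$ coordinates. So both $x^{n+1}-x^n$ and $x^n-x^{n-1}$ have at most $2C\theta^2N$ nonzero coordinates.

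A union bound shows that, with probability tending to one, every submatrix of $J$ with that many rows and columns has norm $O(\theta\sqrt{\ln(1/\theta)})$. This is at most $T/2$ for small $\theta$. The Lipschitz bound on $F$ then proves Eq.~\eqref{eq:lock}.

After $O(\ln(1/\delta))$ steps, $x^n$ is $\delta$-settled for the temperatures defined by $F(Jx^n)$. It lies within $C\theta$ of $x^\circ$, so its reward is at least $R_T-\epsilon$ for small $\theta$. Neither $\theta$ nor $\kappa_0$ depends on $\delta$. This proves Theorem~\ref{thm:opt}(b). $\square$

\end{document}
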